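# A Fourth-Root Law for Worst-Case CVaR in Linear Systems with I.I.D. Noise from a Quadratic Optimal Transport Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems driven by i.i.d. noise whose law lies in an Optimal Transport (OT) ambiguity set with quadratic cost. The resulting set of state distributions is generally nonconvex, and it is usually replaced by a larger OT ambiguity set. We ask how much of the lost accuracy can be recovered efficiently. We first find the smallest enclosing quadratic OT ambiguity set. Even this set can overestimate the worst-case conditional value-at-risk (CVaR) at tail probability γ by order γ^(−1/2), in units of its Wasserstein radius. We then give a transport problem in a single noise variable whose error is at most 7γ^(−1/4) in the same units, for every horizon, dimension, square-integrable reference law and 1-Lipschitz loss. For empirical references, polyhedral losses and fixed noise dimension, it can be solved in randomized time polynomial in the input size, the horizon, 1/γ and the inverse normalized radius. Unless NP ⊆ BPP, the exponent 1/4 is optimal for such algorithms, and the optimal exponent becomes 1/2 when the noise dimension is part of the input.

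## I. Introduction

Aolaritei, Lanzetti and Dörfler [1] study linear systems whose noise is i.i.d. with an unknown law in an OT ambiguity set of radius ε. They enclose the law of t noise terms in an ambiguity set of radius tε, propagate that set, and impose a worst-case CVaR constraint on the state. The propagation is exact under a rank condition. The enclosure is not, because it admits dependent noise. This raises a question: *what is the worst-case CVaR under the i.i.d. model itself, and how accurately can it be computed?*

Propagated ambiguity sets have been used in uncertainty quantification [2], predictive control [3] and density steering [4]. Recursive bounds on their radii appear in [5], [6]. The closest work on independence is that of Chaouach, Oomen and Boskos [7], whose convex relaxation gives each component its own transport budget, and of Kharitenko et al. [8], who relax the i.i.d. problem through exchangeable extensions. Both relaxations can miss the leading term of the tail risk (Example 1). In stochastic simulation, linearization in the input law has given small-radius expansions [9] and local optimization methods [10]. To our knowledge, no global guarantee uniform in the horizon and the reference law was known, nor a matching hardness result.

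Our contributions are the following.

- *Capture.* We find the smallest quadratic OT ambiguity set containing all state laws. For stable closed loops and the transportation cost of [1], its limiting radius is bounded in terms of the poles; see Section II.
- *Propagation.* We reduce the i.i.d. problem to a transport problem in one noise variable. This lowers the error from order $\gamma^{-1/2}$ to order $\gamma^{-1/4}$; see Section III.
- *Computation.* For empirical references and polyhedral losses, we determine the best exponent attainable by efficient algorithms (Definition 1), assuming NP ⊄ BPP. It is $1/4$ for each fixed noise dimension and $1/2$ otherwise; see Section IV.

Section V derives the exact leading tail constant and a planning algorithm. The reduction builds on the classical idea of truncating summands to isolate one large jump [11].

### A. Mathematical Preliminaries and Notation

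We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $W$ for the *squared* 2-Wasserstein distance. As in [1], $\mathbb B_\varepsilon(P)=\{Q:W(P,Q)\le\varepsilon\}$. Throughout, $\varepsilon>0$, $\gamma\in(0,1/2]$, and

$$\mathrm{CVaR}(Y)=\min_{\tau}\Big\{\tau+\tfrac1\gamma\mathbb E(Y-\tau)_+\Big\}=\max\Big\{\mathbb E[qY]:0\le q\le\tfrac1\gamma,\ \mathbb Eq=1\Big\}. \tag{1}$$

The minimum is attained at any $(1-\gamma)$-quantile of $Y$.

## II. Capture the I.I.D. State Distributions

Consider the system
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad u_k=Kx_k+v_k,$$
with $x_k\in\mathbb R^d$, $w_k\in\mathbb R^r$, and deterministic $x_0$ and $v_k$. Let $y=Cx_t$ be any linear output. Numbering the noise backwards gives

$$y=m+\sum_{k=0}^{t-1}F_kw_k,\qquad F_k=CA_K^kD,\qquad A_K=A+BK,$$

where $m$ is affine in the feedforward input.

Let $\mu_Q$ be the law of $y$ when the $w_k$ are i.i.d. with law $Q$. Fix a reference law $P$ with finite second moment and a 1-Lipschitz loss $f$. Our objects are

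$$\mathbb S=\{\mu_Q:Q\in\mathbb B_\varepsilon(P)\},\qquad R=\sup_{\mu\in\mathbb S}\mathrm{CVaR}^{\mu}(f),\qquad R_0=\mathrm{CVaR}^{\mu_P}(f).$$

Their natural scale is set by

$$\theta=\max\Big\{\Big\|\sum_kF_k\Big\|^2,\ \Big\|\sum_kF_k^\top F_k\Big\|\Big\},$$

which we assume to be positive.

**Proposition 1 (Smallest enclosing set).**

(i) We have $\mathbb S\subseteq\mathbb B_{\theta\varepsilon}(\mu_P)$. Conversely, $\mathbb S\subseteq\mathbb B_\eta(\nu)$ implies $\eta\ge\theta\varepsilon+W(\mu_P,\nu)$.

(ii) Suppose that $\mathbf D=[D,\dots,A_K^{t-1}D]$ has full row rank, and let $C=(\mathbf D\mathbf D^\top)^{-1/2}$. Then $\theta\le t$. If moreover $A_K$ is Schur stable with eigenvalues $p_1,\dots,p_d$, then
$$\lim_{t\to\infty}\theta\le\max\Big\{d,\ \sum_{i=1}^d\frac{1+p_i}{1-p_i}\Big\},$$
with equality for scalar noise.

*Proof.* See Appendix B. ∎

In (ii), $|Cx|^2=|\mathbf D^\dagger x|^2$ is the transportation cost of [1]. Thus the center used there is the unique optimal one, and the radius $t\varepsilon$ can be replaced by $\theta\varepsilon$. The inclusion in (i) is a form of Tanaka's inequality [12]. It yields

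$$0\le R-R_0\le\sqrt{\theta\varepsilon}\,\gamma^{-1/2}. \tag{2}$$

## III. Propagate Tail Risk

### A. Limitations of Convex Enclosures

**Example 1.** Let $y=w_0+\dots+w_{t-1}$ be scalar, $P=\delta_0$ and $f(y)=y$. Corollary 4 below gives $R\sim\sqrt{t\varepsilon/\gamma}$ as $\gamma\to0$.

Now let all noise terms equal $\sqrt{\varepsilon/\gamma}$ simultaneously with probability $\gamma$, and zero otherwise. This law is exchangeable, extends to any length, and spends the budget $\varepsilon$ in each coordinate. It is therefore admitted by the relaxations of [1], [7], [8], taken with quadratic cost. Its CVaR is $t\sqrt{\varepsilon/\gamma}$.

**Example 2.** Keep the same $y$ and $f$, with $t=2$, $P=(1-\sqrt\gamma)\delta_0+\sqrt\gamma\,\delta_1$ and $\varepsilon\le\gamma^2$. Here $R_0=2$, and the smallest enclosing set has worst-case risk $2+2\sqrt{\varepsilon/\gamma}$.

Write $y=\hat y+\Delta$, where $\hat y$ is the nominal output and $\Delta$ is the sum of the two noise displacements. Then $(y-2)_+\le\mathbf 1_{\{\hat y=2\}}|\Delta|+\Delta^2/4$. By independence and Cauchy–Schwarz, the right side has mean at most $2\gamma^{3/4}\sqrt\varepsilon+\varepsilon$. Hence $R-R_0\le3\sqrt\varepsilon\,\gamma^{-1/4}$. For small $\gamma$, almost all of the margin demanded by the enclosing set is unnecessary.

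### B. Reduction to a Single Noise Variable

Let $\Pi$ be the convex set of laws of pairs $(w,z)$ with $w\sim P$ and $\mathbb E|z|^2\le\varepsilon$. The corresponding laws of $w+z$ form exactly $\mathbb B_\varepsilon(P)$.

With $w_k$ i.i.d. from $P$, put $\hat y=m+\sum_kF_kw_k$. Let $\hat y_k(w)$ be the same sum with $w_k$ frozen at $w$. Write $\varphi_\tau=(f-\tau)_+$, and let $T_h(x)=(1-h/|x|)_+\,x$ denote soft thresholding. Define

$$G_\tau(w,z)=\sum_k\mathbb E\Big[\varphi_\tau\big(\hat y_k(w)+T_h(F_kz)\big)-\varphi_\tau\big(\hat y_k(w)\big)\Big],$$

$$\Phi(\pi,\tau)=\tau+\frac1\gamma\Big(\mathbb E\varphi_\tau(\hat y)+\int G_\tau\,d\pi\Big).$$

Each term of $G_\tau$ perturbs one time step and leaves the others nominal. The functional $\Phi$ is *affine* in $\pi$.

**Theorem 2 (Reduction).** Let $P$ have finite second moment, let $f$ be 1-Lipschitz, and let $h\ge h_0:=\sqrt{\theta\varepsilon}\,\gamma^{-1/4}$.

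(i) For every $\pi\in\Pi$, with $Q$ the law of $w+z$,
$$\Big|\mathrm{CVaR}^{\mu_Q}(f)-\inf_\tau\Phi(\pi,\tau)\Big|\le6h.$$

(ii) The value $\widetilde R=\inf_\tau\sup_{\pi\in\Pi}\Phi(\pi,\tau)$ satisfies $|R-\widetilde R|\le7h$, and

$$\widetilde R=\inf_{\tau\in\mathbb R,\ \lambda\ge0}\ \tau+\frac1\gamma\Big(\lambda\varepsilon+\mathbb E\varphi_\tau(\hat y)+\int\sup_z\big\{G_\tau(w,z)-\lambda|z|^2\big\}\,dP(w)\Big). \tag{3}$$

*Proof.* See Appendix C. ∎

In words, the true risk is uniformly close to a concave function of the transport plan. Any maximizer of that function gives an admissible i.i.d. noise law whose risk is within $12h$ of the global worst case. The radius need not be small, and neither stability nor convexity of $f$ is required.

*Remark.* The constants are not optimized. The error $7h_0$ is below the width of (2) only when $\gamma<7^{-4}$, so the result concerns rare events.

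## IV. Compute Tail Risk

We now take the data-driven setting of [1]:

$$P=\frac1n\sum_{i=1}^n\delta_{\hat w_i},\qquad f(y)=\max_{j\le J}\,(a_j^\top y+b_j),\qquad |a_j|\le1. \tag{4}$$

All data are rational, and $\rho=\max_i|\hat w_i|$.

**Definition 1.** A randomized algorithm is *efficient* if its running time is polynomial in the bit length of the data, $t$, $1/\gamma$ and $\rho^2/\varepsilon$. An exponent $\alpha\ge0$ is *achievable* on a class of instances if there are a constant $c$ and an efficient algorithm that, on each instance, estimates $R$ within $c\sqrt{\theta\varepsilon}\,\gamma^{-\alpha}$ with probability at least $2/3$.

**Theorem 3 (Optimal exponents).** Consider instances of the form (4).

(i) For each fixed noise dimension $r$, the exponent $1/4$ is achievable with $c=8$.

(ii) Unless NP ⊆ BPP, no exponent below $1/4$ is achievable for any fixed $r\ge1$, even when $d=t=2$.

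(iii) When $r$ is part of the input, the exponent $1/2$ is achievable. Unless NP ⊆ BPP, no smaller one is, even for $P=\delta_0$, a scalar output and $f(y)=y_+$.

*Proof.* See Appendices E and F. ∎

The algorithm in (i) samples the reference law and solves linear programs. It never enumerates the up to $n^t$ atoms of $\mu_P$, and both $d$ and $J$ may grow.

The two exponents come from different displacements. One of size $\sqrt\varepsilon\,\gamma^{-1/2}$ can occur with probability $\gamma$, so it affects the tail on its own. One of size $\sqrt\varepsilon\,\gamma^{-1/4}$ can occur with probability $\sqrt\gamma$, so pairs of them affect the tail. The proof of (ii) uses such pairs to encode a maximum cut.

## V. Applications

### A. Constraint Tightening

For $f$ as in (4), let $g(y)=\max\{0,a_1^\top y,\dots,a_J^\top y\}$ and

$$\omega=\max_{|\xi|\le1}\ \max_{\emptyset\ne S\subseteq\{0,\dots,t-1\}}\frac1{\sqrt{|S|}}\sum_{k\in S}g(F_k\xi).$$

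**Corollary 4.** For $f$ as in (4) and any $P$ with finite second moment,
$$R\le R_0+\omega\sqrt{\varepsilon/\gamma}+6h_0.$$
With all other data fixed, $\sqrt\gamma\,R\to\omega\sqrt\varepsilon$ as $\gamma\to0$.

*Proof.* See Appendix D. ∎

The bound is convex in the feedforward input and the offsets $b_j$. It can therefore serve as a safe constraint in the reachability and planning problems of [1].

For a single half-space, put $c_k=F_k^\top a_1$. The coefficient of $\sqrt{\varepsilon/\gamma}$ is $(t\sum_k|c_k|^2)^{1/2}$ for the ambiguity set of [1]. The true coefficient is $\max_S|\sum_{k\in S}c_k|/\sqrt{|S|}$. For scalar noise, this is a weak-$\ell^2$ norm of the impulse response.

### B. Trajectory Planning

Write $m=m_0+H\mathbf v$, where $\mathbf v$ is the feedforward sequence, and let $R(\mathbf v)$ be the corresponding risk. A nonzero energy budget can be normalized to $|\mathbf v|\le1$.

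**Proposition 5.** Consider instances of the form (4) with fixed $r$. There is a randomized algorithm, polynomial in $\|H\|/h_0$ and the quantities of Definition 1, that returns $|\bar{\mathbf v}|\le1$ satisfying
$$R(\bar{\mathbf v})\le\min_{|\mathbf v|\le1}R(\mathbf v)+15h_0$$
with probability at least $2/3$.

*Proof.* See Appendix G. ∎

## VI. Future Work

The hard instances in Theorem 3(ii) have many facets. We do not know whether a smaller exponent is achievable for a single half-space in fixed noise dimension. Optimization of the feedback gain is also left open.

## Appendix

### A. Technical Preliminaries

By (1), CVaR is monotone and subadditive. For $s>0$ and any event $\mathcal E$ of probability at least $\gamma$, (1) also gives

$$\mathbb E[Y\mid\mathcal E]\le\mathrm{CVaR}(Y)\le\min\Big\{\sqrt{\mathbb EY^2/\gamma},\ \tfrac1s\log\big(\mathbb Ee^{sY}/\gamma\big)\Big\}. \tag{5}$$

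We use three published facts.

1. Independent, bounded, centered random vectors $Z_k$ in a Euclidean space satisfy, for $s>0$ [13],
$$\mathbb E\cosh\Big(s\Big|\sum_kZ_k\Big|\Big)\le\prod_k\mathbb E\big(e^{s|Z_k|}-s|Z_k|\big). \tag{6}$$
2. Minimum and supremum commute for a function that is convex and continuous in a variable on a compact interval, and affine in a variable on any convex set [14].
3. Computing the maximum cut or the independence number of an unweighted graph is NP-hard [16].

Given $\pi\in\Pi$, we let $(w_k,z_k)$ be i.i.d. with law $\pi$ and set $\Delta=\sum_kF_kz_k$. Then $\hat y+\Delta\sim\mu_Q$.

### B. Proof of Proposition 1

**(i)** Independence gives
$$\mathbb E|\Delta|^2=\Big|\sum_kF_k\mathbb Ez\Big|^2+\sum_k\mathbb E|F_k(z-\mathbb Ez)|^2\le\theta\,\mathbb E|z|^2.$$
This proves the inclusion and, by (5), the bound (2).

For the converse, $\nu$ necessarily has finite second moment. Fix a unit vector $\xi$. The choices $z=\pm\sqrt\varepsilon\,\xi$ translate $\mu_P$. The two resulting values of $W(\mu_Q,\nu)$ average to $W(\mu_P,\nu)+\varepsilon|\sum_kF_k\xi|^2$.

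Next, let $z$ be independent of $w$, equal to $\sqrt{\varepsilon/q}\,\xi$ with probability $q$ and zero otherwise. For any coupling with $y'\sim\nu$,
$$\mathbb E|\hat y+\Delta-y'|^2\ge W(\mu_P,\nu)+\mathbb E|\Delta|^2-2\sqrt{\theta\varepsilon}\,\big(\mathbb E[|\hat y-y'|^2\mathbf 1_{\Delta\ne0}]\big)^{1/2}.$$
As $q\to0$, we have $\Pr(\Delta\neq0)\le tq\to0$. The last term therefore vanishes uniformly over couplings, by uniform integrability. Meanwhile $\mathbb E|\Delta|^2\to\varepsilon\sum_k|F_k\xi|^2$. Maximizing over $\xi$ in both constructions proves the claim.

**(ii)** The matrix $[F_0,\dots,F_{t-1}]$ has orthonormal rows. Hence $\theta\le t$ and $\operatorname{tr}\sum_kF_k^\top F_k=d$.

Let $\Sigma=\lim_t\mathbf D\mathbf D^\top$ and $\Gamma=(I+A_K)(I-A_K)^{-1}$. From $DD^\top=\Sigma-A_K\Sigma A_K^\top$ we obtain
$$(I-A_K)^{-1}DD^\top(I-A_K)^{-\top}=\tfrac12(\Gamma\Sigma+\Sigma\Gamma^\top).$$
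Multiplying by $\Sigma^{-1}$ and taking traces shows that the squared Frobenius norm of $\sum_kF_k$ tends to $\operatorname{tr}\Gamma=\sum_i(1+p_i)/(1-p_i)$. Finally, the norm of a positive semidefinite $r\times r$ matrix is at most its trace, with equality for $r=1$. ∎

### C. Proof of Theorem 2

Split $F_kz_k=U_k+V_k$ with $V_k=T_h(F_kz_k)$. Then $|U_k|=\min\{|F_kz_k|,h\}$ and $|V_k|=(|F_kz_k|-h)_+$. We have $\sum_k\mathbb E|F_kz_k|^2\le\theta\varepsilon\le h^2\sqrt\gamma$. Since $(x-h)_+\le x^2/(4h)$, it follows that

$$\sum_k\mathbb E|V_k|\le\frac{h\sqrt\gamma}4,\qquad\sum_k\Pr(V_k\ne0)\le\sqrt\gamma. \tag{7}$$

**Step 1: Removing the bounded parts.** Their mean satisfies
$$\Big|\sum_k\mathbb EU_k\Big|\le\Big|\sum_kF_k\mathbb Ez\Big|+\sum_k\mathbb E|V_k|\le\frac{5h}4.$$
The vectors $Z_k=U_k-\mathbb EU_k$ satisfy $|Z_k|\le2h$ and $\sum_k\mathbb E|Z_k|^2\le h^2\sqrt\gamma$. Choose $s$ so that $e^{2sh}=4/\sqrt\gamma$. Because $(e^x-1-x)/x^2$ is increasing for $x>0$,
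$$\sum_k\mathbb E\big(e^{s|Z_k|}-1-s|Z_k|\big)\le\frac{e^{2sh}}{4h^2}\,h^2\sqrt\gamma=1.$$
By (6), $\mathbb Ee^{s|\sum_kZ_k|}\le2e<16$. By (5), $\mathrm{CVaR}(|\sum_kZ_k|)\le s^{-1}\log(16/\gamma)=4h$.

Put $Y=\hat y+\sum_kV_k$ and $\Psi_\pi(\tau)=\tau+\gamma^{-1}\mathbb E\varphi_\tau(Y)$. Since $|f(\hat y+\Delta)-f(Y)|\le|\sum_kU_k|$, subadditivity gives

$$\Big|\mathrm{CVaR}^{\mu_Q}(f)-\min_\tau\Psi_\pi(\tau)\Big|\le\frac{21h}4. \tag{8}$$

**Step 2: Removing interactions.** For every outcome,
$$\Big|\varphi_\tau(Y)-\varphi_\tau(\hat y)-\sum_k\big[\varphi_\tau(\hat y+V_k)-\varphi_\tau(\hat y)\big]\Big|\le2\sum_{k\ne l}|V_k|\,\mathbf 1_{V_l\ne0}.$$
Indeed, the left side vanishes if at most one $V_k$ is nonzero. Otherwise it is at most $2\sum_k|V_k|$, because $\varphi_\tau$ is 1-Lipschitz.

The right side does not involve $\hat y$, so the dependence between $w_k$ and $z_k$ is harmless. By independence across time and (7), its mean is at most $\gamma h/2$. The sum on the left has mean $\int G_\tau\,d\pi$. Hence

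$$|\Psi_\pi(\tau)-\Phi(\pi,\tau)|\le h/2\qquad\text{for all }\pi,\tau. \tag{9}$$

Together, (8) and (9) prove (i). They also give $\widetilde R\ge\sup_\pi\inf_\tau\Phi\ge R-6h$.

**Step 3: Exchanging the optimizations.** The function $\Phi$ need not be convex in $\tau$, but $\Psi_\pi$ is. For a finite convex combination $\bar\pi=\sum_iq_i\pi_i$, affinity of $\Phi$ and (9) give $\sum_iq_i\Psi_{\pi_i}\le\Psi_{\bar\pi}+h$.

The moments $\mathbb E|f(Y)|$ are bounded uniformly in $\pi$. Thus one compact interval $\mathcal I$ contains the $(1-\gamma)$-quantiles of all mixtures of the laws of $f(Y)$. The minimax theorem and (8) yield

$$\min_{\tau\in\mathcal I}\sup_\pi\Psi_\pi(\tau)=\sup_{(q_i,\pi_i)}\min_{\tau\in\mathcal I}\sum_iq_i\Psi_{\pi_i}(\tau)\le R+\frac{25h}4. \tag{10}$$

By (9), $\widetilde R\le R+27h/4$.

**Step 4: Duality.** This is the usual argument for OT ambiguity sets; compare [15]. Since $|G_\tau(w,z)|\le\theta|z|^2/(4h)$, the value $\sup_\pi\int G_\tau\,d\pi$ is a finite, concave, nondecreasing function of the budget. It has a supergradient at $\varepsilon>0$, so it equals
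$$\min_{\lambda\ge0}\Big\{\lambda\varepsilon+\sup\mathbb E\big[G_\tau(w,z)-\lambda|z|^2\big]\Big\},$$
where $w\sim P$ and $z$ is any square-integrable displacement.

Choose $z$ optimally, as a function of $w$, from increasing finite sets that contain $0$ and have dense union. Continuity in $z$ and monotone convergence move the supremum inside the expectation. This proves (3). ∎

### D. Proof of Corollary 4

**Step 1: A point reference.** Let $R_g$ be the risk for $P=\delta_0$, $m=0$ and loss $g$. We claim that

$$-7h_0\le R_g-\omega\sqrt{\varepsilon/\gamma}\le6h_0. \tag{11}$$

Take $h=h_0$, and note that $g(x)-h\le g(T_hx)\le g(x)$. For $\tau>0$,
$$G_\tau(0,z)\le\sum_k(g(F_kz)-\tau)_+\le\max_{s\ge0}\big(\omega|z|\sqrt s-\tau s\big)=\frac{\omega^2|z|^2}{4\tau}.$$
Thus $\inf_\tau\Phi(\pi,\tau)\le\omega\sqrt{\varepsilon/\gamma}$ for every $\pi$.

Now let $(\xi,S)$ attain $\omega$. Take $z=\sqrt{\varepsilon|S|/\gamma}\,\xi$ with probability $\gamma/|S|$, and zero otherwise. For $\tau\ge0$, keeping only the terms $k\in S$ gives $\Phi(\pi,\tau)\ge\omega\sqrt{\varepsilon/\gamma}-h$. For $\tau<0$, we have $\Phi(\pi,\tau)\ge\Phi(\pi,0)$, since $g\ge0$. Theorem 2(i) proves (11).

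**Step 2: A general reference.** The inequality $f(\hat y+\Delta)\le f(\hat y)+g(\Delta)$ gives $R\le R_0+R_g$, which is the stated bound. Square integrability of $f(\hat y)$ gives $\sqrt\gamma\,R_0\to0$. Hence $\limsup\sqrt\gamma\,R\le\omega\sqrt\varepsilon$. If $\omega=0$, the limit follows from $R\ge R_0$.

If $\omega>0$, then $g(F_k\xi)>0$ for all $k\in S$. Fix $\delta>0$ and put $q=(1+\delta)\gamma/|S|$. Independently of $w$, let $z=\sqrt{\varepsilon/q}\,\xi$ with probability $q$, and zero otherwise.

Consider the event that exactly one $z_k$ is nonzero and that its index lies in $S$. Its probability is $|S|q(1-q)^{t-1}$, which is at least $\gamma$ for small $\gamma$. By (5),
$$R\ge\omega\sqrt{\frac{\varepsilon}{(1+\delta)\gamma}}-\mathbb E|\hat y|-\max_j|b_j|.$$
Multiply by $\sqrt\gamma$, and let $\gamma\to0$ and then $\delta\to0$. ∎

### E. Proof of Theorem 3: Algorithms

Choose a rational $h\in[h_0,1.1h_0]$. It suffices to estimate $\widetilde R$ within $h/4$, since $7.25h<8h_0$. Below, "polynomial" refers to Definition 1.

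**Step 1: Discretizing $z$.** Since $T_h$ is 1-Lipschitz and $\|F_k\|\le\sqrt\theta$, the function $G_\tau$ is $t\sqrt\theta$-Lipschitz in $z$.

Replace $z$ by $0$ if $|z|>M\sqrt\varepsilon$. Otherwise round each coordinate towards zero, on a grid with rational mesh in $[\sqrt\varepsilon/(2M),\sqrt\varepsilon/M]$. This preserves membership in $\Pi$ and moves $z$ by at most $(1+\sqrt r)\sqrt\varepsilon/M$ in mean. It therefore changes $\Phi$ by at most $t(1+\sqrt r)h/(\gamma M)$. A polynomial $M$ makes this at most $h/32$, with at most $(4M^2+1)^r$ grid points.

**Step 2: Discretizing $\tau$.** Put $b=t\sqrt\theta(\rho+\sqrt\varepsilon)/\gamma$, so that $b/h$ is polynomial. Uniformly in $\pi$, the function $\Phi$ is within $b$ of $\tau+(f(m)-\tau)_+/\gamma$. The latter is at least $f(m)+|\tau-f(m)|$, with equality at $\tau=f(m)$. Thus only $|\tau-f(m)|\le2b$ matters. Since $\Phi$ is $(2t+2)/\gamma$-Lipschitz in $\tau$, a grid of polynomial size incurs error at most $h/32$.

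**Step 3: Sampling.** On these grids, $\mathbb E\varphi_\tau(\hat y)$ and $G_\tau(\hat w_i,z)$ are means of random variables bounded by $h$ times a polynomial. Each variable is simulated by drawing $t$ sample indices. By Hoeffding's inequality and a union bound, polynomially many draws estimate all these means within $\gamma h/32$, with high probability.

For each grid value of $\tau$, maximizing the estimated $\Phi$ over the discretized $\Pi$ is a linear program of polynomial size. The smallest of these values is within $h/4$ of $\widetilde R$. This proves (i).

For unrestricted $r$, Steps 2 and 3 without $G_\tau$ estimate $R_0$ within $h/4$. By (2), this achieves the exponent $1/2$. ∎

### F. Proof of Theorem 3: Hardness

**Part (ii).** It suffices to treat $r=1$, since $D$ can be padded with zero columns. We use the two-step shift register $y=(w_0,w_1)$, for which $\theta=2$.

**Step 1: The instance.** Given a graph, form four disjoint copies, numbered consecutively in the same order. The resulting graph has vertices $1,\dots,N$, edge set $E$ and maximum cut $\chi$. Copying an optimal cut of the original graph with signs $+,-,-,+$ gives a maximum cut $s^*\in\{\pm1\}^N$ with $\sum_i i\,s_i^*=0$.

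Set $\beta=N^3$ and $\ell_i=12\beta i$, so that $\ell^\top s^*=0$. The integers $n\ge2N$ and $M$ are chosen below. The samples consist of the *vertex samples* $Mi-\ell_i$ for $i\le N$, and $n-N$ copies of $-8MN^2$. Put
$$\gamma=(N/n)^2,\qquad\varepsilon=(|\ell|^2+\beta^2N)/n.$$
Define
$$\psi_i(x)=\ell_i\,(x-Mi/2),\qquad\kappa_{ij}(a,b)=\beta(|a|+|b|)+N\,\mathbf 1_{\{i,j\}\in E}\,|a-b|,$$
$$g_{ij}(y)=\psi_i(y_1)+\psi_j(y_2)+\kappa_{ij}(y_1-Mi,\ y_2-Mj),\qquad f=\max\{0,\max_{i,j}g_{ij}\}.$$

The function $f$ is a maximum of at most $8N^2+1$ affine functions. It is Lipschitz with constant $\Lambda=48\beta N$, independently of $n$ and $M$. The instance given to the algorithm uses $f/\Lambda$; below, $R$ denotes the risk of $f$.

Take $M=\lceil\max\{96\beta N,\ 4\Lambda\varepsilon/\gamma\}\rceil$. Clipping $z$ to $[-M/8,M/8]$ preserves the budget and moves $z$ by at most $2\varepsilon/M$ in mean. It changes the CVaR by at most $4\Lambda\varepsilon/(\gamma M)\le1$. After clipping, vertex sample $i$ lands at $Mi+u_i$ with $|u_i|\le M/4$. Every other sample lands below $-7MN^2$.

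**Step 2: The active piece of $f$.** Note that $0\le\kappa_{ij}(a,b)\le2\beta(|a|+|b|)$. Let $y=(Mi+a,Mj+b)$ with $|a|,|b|\le M/4$. Then $g_{ij}(y)>0$, and
$$\psi_{i'}(y_1)-\psi_i(y_1)=12\beta(i'-i)\big(a-M(i'-i)/2\big)\le-3\beta M|i'-i|.$$
If $p=|i-i'|+|j-j'|\ge1$, the term $\kappa_{i'j'}$ in $g_{i'j'}(y)$ is at most $2\beta M(p+\frac12)\le3\beta Mp$. Hence $f(y)=g_{ij}(y)$.

For the remaining outcomes, use $g_{ij}(y)\le\tilde\psi_i(y_1)+\tilde\psi_j(y_2)$, where $\tilde\psi_i(x)=\psi_i(x)+2\beta|x-Mi|$. Each $\tilde\psi_i$ is increasing. It is at most $36\beta MN^2$ for $x\le M(N+1)$, and at most $6\beta x$ for $x\le0$. Thus $f=0$ unless both draws are vertex samples.

**Step 3: The risk.** Both draws are vertex samples with probability exactly $\gamma$, so $\mathrm{CVaR}(f)=\mathbb Ef/\gamma$. Let $u_1,\dots,u_N$ be independent, with the conditional laws described in Step 1. With $c_0=\sum_i\psi_i(Mi)$,

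$$\frac N2\,\mathrm{CVaR}(f)=c_0+\mathbb E\Big[\ell^\top u+\beta\sum_i|u_i|+\sum_{\{i,j\}\in E}|u_i-u_j|\Big]. \tag{12}$$

The budget gives $\mathbb E|\ell+u|^2\le|\ell|^2+\beta^2N$. Equivalently, $\mathbb E\,\ell^\top u\le\frac12(\beta^2N-\mathbb E|u|^2)$.

For each realization, the two sums in (12) add up to $(\beta s+o)^\top u$. Here $s\in\{\pm1\}^N$ and $o=\sum_{\{i,j\}\in E}\pm(e_i-e_j)$, with suitable signs. Since $s^\top o\le2\chi$ and $|o|^2\le N^3=\beta$,
$$(\beta s+o)^\top u-\tfrac12|u|^2\le\tfrac12|\beta s+o|^2\le\tfrac12\beta^2N+2\beta\chi+\tfrac12\beta.$$
The expectation in (12) is therefore at most $\beta^2N+2\beta\chi+\beta/2$.

Conversely, take $u=\beta s^*$ and leave the other samples fixed. This spends exactly the budget, because $\ell^\top s^*=0$. It satisfies $|u_i|\le M/4$, and the expectation in (12) equals $\beta^2N+2\beta\chi$. Including the clipping error, we obtain
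$$0\le\tfrac N2R-c_0-\beta^2N-2\beta\chi\le\beta.$$
An estimate of $R$ within $1$ thus determines $\chi$.

**Step 4: The exponent.** An algorithm achieving $\alpha<1/4$ estimates $R$ within
$$c\,\Lambda\sqrt{2\varepsilon}\,\gamma^{-\alpha}\le N^{O(1)}\,n^{2\alpha-1/2}.$$
This is less than $1$ when $n$ is a sufficiently large fixed power of $N$. Then $M$, $1/\gamma$ and $\rho^2/\varepsilon$ are all polynomial in $N$. The algorithm would compute maximum cuts in randomized polynomial time.

**Part (iii).** Take a graph on $\{0,\dots,N-1\}$ with independence number $\iota$. Orient its edges arbitrarily, and let $o_k$ be the signed incidence vector of vertex $k$. Pad each $o_k$ with ones, in coordinates used by no other vertex, until $|o_k|^2=N$. Put $c_k=(1,No_k)$. If $S$ spans $e(S)$ edges, then
$$\frac1{|S|}\Big|\sum_{k\in S}c_k\Big|^2=N^3+|S|-\frac{2N^2e(S)}{|S|}.$$
This is below $N^3$ unless $S$ is independent, so its maximum is $N^3+\iota$.

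Realize $F_k=c_k^\top$ by taking $t=d=N$, $A_K$ the upper shift, $C=e_1^\top$, and $D$ with rows $c_k^\top$. Let $m=0$, $P=\delta_0$, $\varepsilon=1$ and $f(y)=y_+$. Then $\omega^2=N^3+\iota$ and $\theta\le N^{O(1)}$.

By (11), an algorithm achieving $\alpha<1/2$ estimates $\omega$ within $\sqrt\theta\,(7\gamma^{1/4}+c\gamma^{1/2-\alpha})$. Choosing $1/\gamma$ to be a sufficiently large fixed power of $N$ determines $\iota$. ∎

### G. Proof of Proposition 5

Take $h$ as in Appendix E. Regard $\Psi_\pi$ as a function of $\zeta=(\mathbf v,\tau/h)$. It is convex, and so is $\bar\Psi=\sup_\pi\Psi_\pi$.

By Markov's inequality, the interval $\mathcal I$ in (10) can be chosen once for all $|\mathbf v|\le1$, centered at $f(m_0)$ and with length $h$ times a polynomial. By (8) and (10),

$$R(\mathbf v)-\frac{21h}4\le\min_{\tau\in\mathcal I}\bar\Psi\le R(\mathbf v)+\frac{25h}4. \tag{13}$$

Run projected stochastic subgradient descent on $\{|\mathbf v|\le1,\ \tau\in\mathcal I\}$. At the iterate $\zeta_i$, the linear program of Appendix E returns a plan $\pi_i$ that maximizes $\Phi$ within $h/4$. With enough samples, this holds at all iterates with high probability. By (9), $\Psi_{\pi_i}(\zeta_i)\ge\bar\Psi(\zeta_i)-5h/4$.

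One trajectory drawn from $\pi_i$ gives a vector $q_i$ whose conditional mean $\bar q_i$ is a subgradient of $\Psi_{\pi_i}$ at $\zeta_i$. It satisfies $|q_i|\le(\|H\|+h)/\gamma$. For a minimizer $\zeta^*$ of $\bar\Psi$ on the domain,
$$\bar\Psi(\zeta_i)-\bar\Psi(\zeta^*)\le\frac{5h}4+\bar q_i^\top(\zeta_i-\zeta^*).$$

Let $b$ be the diameter of the domain. Over $N$ steps, the regret bound of [17] gives
$$\sum_iq_i^\top(\zeta_i-\zeta^*)\le b\sqrt N\,(\|H\|+h)/\gamma.$$
By Azuma's inequality, replacing $q_i$ with $\bar q_i$ adds a term of the same order with probability at least $9/10$.

After polynomially many steps, the average iterate therefore minimizes $\bar\Psi$ within $3h/2$. By (13), its feedforward component minimizes $R$ within $13h<15h_0$. ∎
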